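# ACCELERATED JOINT DESCENT: A SHORT PROOF WITH A CORRECTED ERROR TERM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Accelerated Joint Descent (AJD) minimizes $f(x,y)$ from gradients in the trainable variables $x$ and function values in the hyperparameters $y$. Its main theorem says that, for $\beta$-smooth and $\alpha$-strongly convex $f$, the expected error contracts at rate $1-\Omega(1/(n_y\sqrt\kappa))$ down to a finite-difference error term. Here $\kappa=\beta/\alpha$ and $n_y$ is the dimension of $y$. We give a short, self-contained proof of this rate by applying the three-point inequality once, at a random point. It needs no estimate sequence and no passage to a smoothed objective and back. We obtain the theorem exactly as printed whenever $\alpha\beta\ge1$, a normalization that does not affect the iterates, and a corrected error term for all $\alpha,\beta$. The correction is necessary: in two dimensions, the printed inequality has counterexamples whenever $\alpha\beta$ is below an absolute constant.

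## 1 INTRODUCTION

A learning problem often supplies gradients for its weights but only function values for its hyperparameters. One can handle this with nested loops, and Gladin et al. (2021) give complexity bounds for such schemes. The paper *Joint Descent: Training and Tuning Simultaneously* (Anonymous, n.d.), which we call the source, uses a single accelerated loop in which a fair coin decides whether to train or to tune. Its Theorem 4 asserts a contraction rate that does not depend on the number of weights.

On the zeroth-order side, the closest earlier work is Nesterov & Spokoiny (2017), whose accelerated random search is the model for AJD. They replace $f$ by a Gaussian smoothing, transfer regularity to it, and bound the estimator's second moment through its gradient. They then run an estimate sequence and convert the result back to $f$. The source's main text outlines the same passage through a smoothed objective. That passage also appears in recent Lyapunov analyses, such as Gbaguidi & Hermant (2026) for quasar-convex functions. Another approach treats the finite difference as an inexact derivative (Dvurechensky et al., 2017).

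On the first-order side, potential functions are a well-known substitute for estimate sequences (Wilson et al., 2016; Bansal & Gupta, 2019). Acceleration is also known for unbiased gradients whose noise scales with the gradient norm (Vaswani et al., 2019; Gupta et al., 2024). Our potential is the standard one, used recently for random subspace gradients by Omiya et al. (2026) and for inexact gradients by Loginov et al. (2026, Lemma F.4). The shortest route to the source's rate that we know from this literature combines such a potential argument with the smoothing lemmas.

We borrow two further ideas. A gradient taken at a shifted point gives an inexact quadratic model of $f$ (Devolder et al., 2014). The new iterate can be compared with a single convex combination of the old iterate and the minimizer, as in Tseng (2008).

### 1.1 Our setup

Let $f:\mathbb R^{n_x}\times\mathbb R^{n_y}\to\mathbb R$ be $\beta$-smooth and $\alpha$-strongly convex, with $n_y\ge1$ and minimizer $z^*$. Fix $\eta>0$. Let $u\sim N(0,\mathbf I_{n_y})$ and $U=[0,u]$, where brackets denote concatenation. The **original estimator**, written $2g_\eta^{0.5}$ in the source, is

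$$
g(w)=\begin{cases}
2\,[\nabla_xf(w),\,0] & \text{with probability }1/2\quad\text{(training)},\\[3pt]
2\,\dfrac{f(w+\eta U)-f(w)}{\eta}\,U & \text{with probability }1/2\quad\text{(tuning)}.
\end{cases}
$$

Define

$$
G(w)=\mathbb E\,\nabla f(w+\eta U),\qquad B=\sup_w\|G(w)-\mathbb E\,g(w)\|.
$$

The source's claim of unbiasedness is that $B=0$. This is true for quadratics but false in general, because training steps do not average over $u$. We therefore also cover the **shifted estimator**, whose training step returns $2[\nabla_xf(w+\eta U),0]$. It has the same cost and always has $B=0$.

### 1.2 Our contributions

Theorem 4 of the source states that, for the original estimator,

$$
\mathbb E f(z_k)-f(z^*)\le(1-\gamma)^k\xi_0+9\eta^2\beta^2\sqrt\kappa\,(n_y+4)^2, \tag{1}
$$

where $\gamma=\Omega(1/(n_y\sqrt\kappa))$ and

$$
\xi_0=\Phi_0+\eta^2\beta n_y,\qquad \Phi_0=f(z_0)-f(z^*)+\tfrac\alpha2\|z_0-z^*\|^2 .
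$$

We prove the following.

**Theorem 1** (Informal version of Theorem 4 and Corollary 5)**.** *For $\beta$-smooth, $\alpha$-strongly convex $f$, AJD with either estimator reaches expected error $\epsilon$ in $O(n_y\sqrt\kappa\log(2\Phi_0/\epsilon))$ iterations if $\eta$ is small enough. Inequality (1) holds as printed if $\alpha\beta\ge1$. It also holds if $B=0$ and $\beta\ge1$.*

The proof consists of one moment calculation and one potential step. The simplification is to keep $f$ itself in the potential and to use the three-point inequality at an independent Gaussian perturbation of the query point. After averaging, this one inequality supplies the descent term, the coupling term and the cost of the finite difference. There is no second objective whose regularity or distance from $f$ must be established. The bias appears as one explicit inner product, so the same lines handle both estimators.

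We do not prove (1) for all $\alpha,\beta$, because that statement is false. Section 4 shows that $\alpha\beta\ge1$ is the right condition up to an absolute constant, already for $n_x=n_y=1$. The convergence proof does not depend on that section.

## 2 PRELIMINARIES

Norms are Euclidean, and subscripts $x,y$ select blocks of a vector. Throughout,

$$
N=n_y+4,\qquad h=\frac1{8\beta N},\qquad \theta=\beta h^2,\qquad a=\sqrt{\alpha\theta}=\frac1{8N\sqrt\kappa},\qquad \delta=\beta\eta^2n_y .
$$

The parameters $h,\theta,a$ are those of the source.

**Definition 2.** *For $0<\alpha\le\beta$, a differentiable $f$ is $\alpha$-strongly convex and $\beta$-smooth if, for all $r,s$,*

$$
\tfrac\alpha2\|s-r\|^2\le f(s)-f(r)-\langle\nabla f(r),s-r\rangle\le\tfrac\beta2\|s-r\|^2 .
$$

Such a function has a $\beta$-Lipschitz gradient (Nesterov, 2004, Theorem 2.1.5). Subtracting the lower bound at a point $p$ from the upper bound at $s$ gives the three-point inequality

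$$
f(s)\le f(p)+\langle\nabla f(r),s-p\rangle+\tfrac\beta2\|s-r\|^2-\tfrac\alpha2\|p-r\|^2 . \tag{2}
$$

We use Gaussian integration by parts: $\mathbb E[\psi(u)u]=\mathbb E\nabla\psi(u)$ when $\nabla\psi$ is Lipschitz. We also use the standard moments

$$
\mathbb E\|u\|^2=n_y,\qquad \mathbb E\|u\|^6=n_y(n_y+2)(n_y+4),\qquad \mathbb E\big[\langle b,u\rangle^2\|u\|^2\big]=(n_y+2)\|b\|^2 .
$$

### 2.1 Zeroth and first order estimates

**Lemma 3.** *The shifted estimator has $B=0$, and the original one has $B^2\le\beta\delta$. For both, at every point $w$,*

$$
\theta\,\mathbb E\|g\|^2\le h\langle G,\mathbb Eg\rangle+\delta/16 .
$$

*Proof.* Let $q=\nabla f(w)$. The Lipschitz bound gives $\|G-q\|^2\le\beta^2\eta^2\,\mathbb E\|u\|^2=\beta\delta$. Integration by parts gives $\mathbb Eg_y=G_y$. So $\mathbb Eg=G$ for the shifted estimator and $\mathbb Eg=[q_x,G_y]$ for the original one, which proves the claims about $B$.

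In a training step, $g/2$ is within $\beta\eta\|u\|$ of $[q_x,0]$. In a tuning step, by Definition 2, it is within $\frac12\beta\eta\|u\|^3$ of $\langle q_y,u\rangle U$. Using $\|b+c\|^2\le2\|b\|^2+2\|c\|^2$, we get

$$
\mathbb E\|g\|^2\le4\|q_x\|^2+4(n_y+2)\|q_y\|^2+\beta^2\eta^2\,\mathbb E\big[4\|u\|^2+\|u\|^6\big]\le4N\|q\|^2+N^2\beta\delta .
$$

Each coordinate $\mathbb Eg_i$ equals $q_i$ or $G_i$. In both cases $q_i^2\le2G_i\,\mathbb Eg_i+2(q_i-G_i)^2$, so $\|q\|^2\le2\langle G,\mathbb Eg\rangle+2\beta\delta$. Since $8N+N^2\le4N^2$,

$$
\mathbb E\|g\|^2\le8N\langle G,\mathbb Eg\rangle+4N^2\beta\delta .
$$

Multiply by $\theta=h/(8N)=1/(64\beta N^2)$. ∎

## 3 JOINT OPTIMIZATION CONVERGENCE RATES

> **Algorithm 1: Accelerated Joint Descent** (Algorithm 2 of the source)
>
> Set $v_0=z_0$. For $k=0,1,\dots$:
>
> 1. Form $w_k=(z_k+av_k)/(1+a)$.
> 2. Draw $g_k=g(w_k)$ with a fresh coin and a fresh $u$.
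> 3. Set $z_{k+1}=w_k-hg_k$ and $v_{k+1}=(1-a)v_k+aw_k-\frac\theta a g_k$.

An iteration costs one partial gradient or two function values. All iterates have finite second moments, since $\|g(w)\|$ is at most $1+\|w\|$ times a polynomial in $\|u\|$.

### 3.1 Acceleration from a random point

**Theorem 4.** *Let $f$ be $\beta$-smooth and $\alpha$-strongly convex, and let $\gamma=1/(16N\sqrt\kappa)$. With either estimator, for all $\eta>0$ and $k\ge0$,*

$$
\mathbb Ef(z_k)-f(z^*)\le(1-\gamma)^k\Phi_0+9\eta^2\beta\sqrt\kappa\,n_yN+\frac{2B^2}\alpha . \tag{3}
$$

*The last term is zero for the shifted estimator and at most $2\eta^2\beta\kappa n_y$ for the original one.*

*Proof.* Translate so that $z^*=0$ and $f(z^*)=0$, and put $\Phi_k=f(z_k)+\frac\alpha2\|v_k\|^2$. Condition on $(z_k,v_k)$, drop the index $k$, and mark the next iterate by $+$. Set

$$
m=(1-a)v+aw=\frac{v+az}{1+a},\qquad p=(1-a)z=w-am .
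$$

Apply (2) with this $p$, with $s=z^+=w-hg$, and with $r=w+\eta U'$, where $U'$ is an independent copy of $U$. Averaging over $U'$, which has mean zero, gives

$$
f(z^+)\le f(p)+\langle G,am-hg\rangle+\tfrac\theta2\|g\|^2-\tfrac\alpha2a^2\|m\|^2+\tfrac\delta2 .
$$

Since $v^+=m-\frac\theta ag$ and $a^2=\alpha\theta$,

$$
\tfrac\alpha2\|v^+\|^2=\tfrac\alpha2\|m\|^2-a\langle g,m\rangle+\tfrac\theta2\|g\|^2 .
$$

Add these two lines, average over $g$, and use Lemma 3:

$$
\mathbb E\Phi^+\le f(p)+\tfrac\alpha2(1-a^2)\|m\|^2+a\langle G-\mathbb Eg,m\rangle+\tfrac9{16}\delta . \tag{4}
$$

Strong convexity on the segment from $0$ to $z$, and convexity of $\|\cdot\|^2$, give

$$
f(p)\le(1-a)\big(f(z)-\tfrac\alpha2a\|z\|^2\big),\qquad (1+a)\|m\|^2\le\|v\|^2+a\|z\|^2 .
$$

The $\|z\|^2$ terms cancel, so the first two terms on the right of (4) total at most $(1-a)\Phi$.

Both $\frac\alpha2\|v\|^2$ and $\frac\alpha2\|z\|^2$ are at most $\Phi$, and hence so is $\frac\alpha2\|m\|^2$. Thus

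$$
\langle G-\mathbb Eg,m\rangle\le\tfrac\alpha4\|m\|^2+B^2/\alpha\le\Phi/2+B^2/\alpha .
$$

As $\gamma=a/2$, we conclude that $\mathbb E\Phi^+\le(1-\gamma)\Phi+\frac9{16}\delta+aB^2/\alpha$. Taking full expectations and summing the geometric series yields

$$
\mathbb E\Phi_k\le(1-\gamma)^k\Phi_0+9N\sqrt\kappa\,\delta+2B^2/\alpha . \tag{5}
$$

This implies (3). The bounds on the last term come from Lemma 3. ∎

### 3.2 Iteration complexity and the printed bound

By (3), for every $\alpha,\beta$ the expected error is at most $\epsilon$ once

$$
k\ge16N\sqrt\kappa\,\log\frac{2\Phi_0}\epsilon,\qquad \eta^2\le\frac{\epsilon}{\beta n_y\,(18N\sqrt\kappa+4\kappa)} .
$$

The term $4\kappa$ may be omitted when $B=0$. Under the source's convention that $\xi_0$ is polynomial in $n=n_x+n_y$, this is $O(n_y\sqrt\kappa\log(n/\epsilon))$ iterations.

**Corollary 5.** *In the setting of Theorem 4, suppose that $\alpha\beta\ge1$, or that $B=0$ and $\beta\ge1$. Then (1) holds. In particular, the same number of iterations gives expected error at most $\epsilon$ whenever $\eta^2\le\epsilon/(18\beta^2N^2\sqrt\kappa)$.*

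*Proof.* We have $\Phi_0\le\xi_0$, so it suffices to bound the last two terms of (3) by $9\eta^2\beta^2\sqrt\kappa N^2$. This is immediate if $B=0$ and $\beta\ge1$. If $\alpha\beta\ge1$, then $1\le\sqrt\kappa\le\beta$, and those terms total at most

$$
\eta^2\beta\sqrt\kappa\,n_y(9N+2\sqrt\kappa)\le\eta^2\beta^2\sqrt\kappa\,n_y(9N+2)\le9\eta^2\beta^2\sqrt\kappa N^2 .\qquad∎
$$

Multiplying $f$, $\alpha$ and $\beta$ by one positive constant leaves every iterate unchanged. So every instance can be normalized to satisfy $\alpha\beta\ge1$. Both sides of (3) scale in the same way under this change, whereas the two sides of (1) do not.

## 4 EXAMPLES

We now show that (1) cannot hold without a normalization. In this section $n_x=n_y=1$, $z_0=z^*=0$ and $f(0)=0$.

**Proposition 6.** *There is an absolute constant $c>0$ with the following property. For all $0<\alpha\le\beta$ and $\eta>0$, there is a $\beta$-smooth, $\alpha$-strongly convex $f:\mathbb R^2\to\mathbb R$ on which AJD with these parameters and the original estimator satisfies*

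$$
\limsup_{k\to\infty}\mathbb Ef(z_k)\ge c\,\eta^2\beta\kappa .
$$

Inequality (1) would bound this limit by $225\eta^2\beta^2\sqrt\kappa$. It therefore fails whenever $\sqrt{\alpha\beta}<c/225$. The proposition also shows that the factor $\kappa$ in Theorem 4 is necessary for the original estimator. We prove it in the next two subsections, first for bounded $\kappa$ and then for large $\kappa$.

### 4.1 Sphere function

Take $f(z)=\frac\beta2\|z\|^2$. A tuning step from $w_k=[x,y]$ produces the second coordinate $(1-u^2/20)y-\eta u^3/40$. Its two terms are orthogonal in $L^2$, and $\mathbb Eu^6=15$. Hence

$$
\mathbb Ef(z_{k+1})\ge\frac12\cdot\frac\beta2\cdot\frac{15\eta^2}{1600}\ge\frac{\eta^2\beta}{500}.
$$

This proves the proposition for $\kappa$ below any fixed constant.

### 4.2 An ill-conditioned valley

Suppose $f$ is an example with smoothness $2$ and finite-difference step $1$. Then $\frac12\beta\eta^2f(z/\eta)$ is an example with parameters $\beta,\eta$ and the same $\kappa$, and its iterates are those of $f$ multiplied by $\eta$. So we may assume $\beta=2$, $\eta=1$, and that $\alpha\le1/2$ is small. Then $h=1/80$ and $\theta=2h^2$.

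For a constant $R\ge4$ to be chosen, let

$$
f(x,y)=\tfrac\alpha2(x^2+y^2)+\phi(y-x),\qquad \phi(0)=0,\qquad \phi'(t)=\tfrac t2+1-\cos\tfrac tR .
$$

Since $\frac14\le\phi''\le\frac34$, this function is $\alpha$-strongly convex and $2$-smooth, with minimizer $0$. Below, implied constants are independent of $k$, $\alpha$ and $R$. By (5), the second moments of $z_k$, $v_k$ and $w_k$ are $O(\alpha^{-2})$.

**The iterates stay near the valley.** Write $d(x,y)=y-x$ and set

$$
r_k=d(z_k),\qquad s_k=a\,d(v_k),\qquad t_k=d(w_k)=\frac{r_k+s_k}{1+a}.
$$

Let $w_k=[x,y]$. A training step has $d(g_k)=2\phi'(t_k)-2\alpha x$. A tuning step has $d(g_k)=2u^2(\phi'(t_k)+\alpha y)+O(|u|^3)$. Hence

$$
d(g_k)=\zeta_kt_k+e_k,\qquad \mathbb Ee_k^2=O(1),
$$

where $\zeta_k=1$ for training and $\zeta_k=u^2$ for tuning. The variable $\zeta_k$ is independent of the past, with $\mathbb E\zeta_k=1$ and $\mathbb E\zeta_k^2=2$. The updates read

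$$
r_{k+1}=t_k-h\,d(g_k),\qquad s_{k+1}=\frac{s_k+a^2r_k}{1+a}-\theta\,d(g_k).
$$

Setting $a=0$ and $e_k=0$ in these formulas leaves the random linear map

$$
T(r,s)=\big((1-h\zeta)(r+s),\ s-\theta\zeta(r+s)\big).
$$

For $V(r,s)=r^2+s^2/\theta$, expansion gives

$$
\mathbb EV(T(r,s))=V(r,s)-s^2-2(h-h^2-\theta)(r+s)^2\le\rho^2V(r,s).
$$

Here $\rho<1$ is an absolute constant, because the subtracted form is positive definite. By Minkowski's inequality, $M_k=(\mathbb EV(r_k,s_k))^{1/2}$ satisfies

$$
M_{k+1}\le(\rho+O(a))M_k+O(1),\qquad M_0=0 .
$$

So for $\alpha$ below an absolute constant, $\mathbb Et_k^2\le C$ for all $k$, with $C$ absolute. Fix $R=\max(4,\sqrt C)$. Then $\mathbb E\cos(t_k/R)\ge1-C/(2R^2)\ge\frac12$.

**The bias pushes them along the valley.** Write $\ell(x,y)=x+y$ and $\lambda=1-e^{-1/(2R^2)}$. The formula $\mathbb Eg=[q_x,G_y]$ from the proof of Lemma 3 gives

$$
\mathbb E[\ell(g_k)\mid w_k]=\alpha\ell(w_k)+\mathbb E_u\phi'(t_k+u)-\phi'(t_k)=\alpha\ell(w_k)+\lambda\cos(t_k/R).
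$$

Since $z_{k+1}=w_k-hg_k$, it follows that

$$
\alpha\,\mathbb E\ell(z_{k+1})\le(1-\alpha h)\,\mathbb E\ell(g_k)-\lambda/2 . \tag{6}
$$

The algorithm also satisfies $z_{k+1}+v_{k+1}=z_k+v_k-(h+\theta/a)g_k$, and $\mathbb E[z_k+v_k]$ is bounded in $k$. Telescoping shows that $\frac1K\sum_{k<K}\mathbb Eg_k\to0$. Averaging (6) therefore gives $\liminf_k\mathbb E\ell(z_k)\le-\lambda/(2\alpha)$.

Finally, $f\ge\frac\alpha4\ell^2$, so Jensen's inequality yields

$$
\limsup_{k\to\infty}\mathbb Ef(z_k)\ge\frac{\lambda^2}{16\alpha}=\frac{\lambda^2}{32}\,\kappa .
$$

This completes the proof of Proposition 6. ∎

## REFERENCES

Anonymous. Joint descent: Training and tuning simultaneously. Manuscript under double-blind review, n.d.

Nikhil Bansal and Anupam Gupta. Potential-function proofs for gradient methods. *Theory of Computing*, 15(4):1–32, 2019.

Olivier Devolder, François Glineur, and Yurii Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Mathematical Programming*, 146:37–75, 2014.

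Pavel Dvurechensky, Alexander Gasnikov, Alexander Tiurin, and Vladimir Zholobov. Unifying framework for accelerated randomized methods in convex optimization. *arXiv:1707.08486*, 2017.

Eméric Gbaguidi and Julien Hermant. Accelerated stochastic zeroth-order quasar-convex optimization. *arXiv:2607.19965*, 2026.

Egor Gladin, Abdurakhmon Sadiev, Alexander Gasnikov, Pavel Dvurechensky, Aleksandr Beznosikov, and Mohammad Alkousa. Solving smooth min-min and min-max problems by mixed oracle algorithms. *arXiv:2103.00434*, 2021.

Kanan Gupta, Jonathan W. Siegel, and Stephan Wojtowytsch. Nesterov acceleration despite very noisy gradients. In *Advances in Neural Information Processing Systems*, 2024.

Timofei Loginov, Darina Dvinskikh, Nazarii Tupitsa, Osman Osmanov, Yuriy Dorn, and Alexander Gasnikov. Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions. *arXiv:2610.05517*, 2026.

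Yurii Nesterov. *Introductory Lectures on Convex Optimization: A Basic Course*. Kluwer, 2004.

Yurii Nesterov and Vladimir Spokoiny. Random gradient-free minimization of convex functions. *Foundations of Computational Mathematics*, 17:527–566, 2017.

Gaku Omiya, Pierre-Louis Poirion, and Akiko Takeda. Randomized subspace Nesterov accelerated gradient. *arXiv:2605.00740*, 2026.

Paul Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.

Sharan Vaswani, Francis Bach, and Mark Schmidt. Fast and faster convergence of SGD for over-parameterized models (and an accelerated perceptron). In *AISTATS*, 2019.

Ashia C. Wilson, Benjamin Recht, and Michael I. Jordan. A Lyapunov analysis of momentum methods in optimization. *arXiv:1611.02635*, 2016.
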